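\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Cat}{\mathsf{Cat}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Matroid Intersection with a Linear Constraint:\\ An Approximation Dichotomy when One Matroid is Paving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimizing a nonnegative linear function over the common independent sets or common bases of two matroids, subject to one linear inequality. Seven variants of this problem are nontrivial. For a single matroid, Doron-Arad, Shachnai and Shmerler (2026) gave an \emph{efficient polynomial-time approximation scheme} (EPTAS) for all seven. For two matroids, they showed that {\sc matroid intersection cover} (MIC) has no EPTAS unless $\mathrm{W[1]}=\mathrm{FPT}$. Their hard instance pairs a paving matroid with a partition matroid.

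We determine exactly which minor-closed classes can take the place of that partition matroid. Let the first matroid be paving and let the second come from a minor-closed class $\C$, both given by independence oracles. If $\C$ excludes some direct sum of parallel pairs and some Catalan matroid, then all seven variants have a deterministic EPTAS. Otherwise, six of them, including MIC, require $n^{\Omega(1/\eps)}$ queries on $n$ elements, even with randomization, and a scheme with exponent $O(1/\eps)$ matches this bound.

The deciding parameter is the \emph{height} of a matroid, the length of its longest chain of cyclic flats. Our EPTAS applies to any two matroids of bounded height, and in particular to any two paving matroids.
\end{abstract}

\section{Introduction}

Matroid intersection is among the most general tractable models in combinatorial optimization. A \emph{matroid} on a finite set $E$ is a nonempty family of \emph{independent} sets, closed under taking subsets, in which all maximal independent subsets of any $S\subseteq E$ have the same size $r(S)$. The maximal independent sets are the \emph{bases}. A linear function can be optimized in polynomial time over the sets that are independent in two matroids. One additional linear inequality makes the problem NP-hard, so we ask for approximation schemes that satisfy the inequality exactly.

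Doron-Arad, Shachnai and Shmerler~\cite{DSS26} showed that for one matroid, every form of this problem has an EPTAS. For two matroids the form matters: maximization under a budget has an EPTAS~\cite{DKS23b}, while minimization under a covering constraint has none unless $\mathrm{W[1]}=\mathrm{FPT}$~\cite{DSS26}. This separation rests on one pair of matroid families. We ask what structure causes it, and how far the unified EPTAS extends when that structure is absent.

\subsection{The Problems and the Height of a Matroid}

An instance $\mathcal A$ consists of matroids $\M_1,\M_2$ on a set $E$ of $n$ elements, functions $v,w:E\to\mathbb Z_{\ge0}$, and a threshold $L\in\mathbb Z_{\ge 0}$. The matroids are given by independence oracles and the numbers in binary. Following~\cite{DSS26}, a triple $(\mathsf{opt},\mathcal F,\triangleright)$ specifies the problem
\[
\mathsf{opt}\ v(S)\qquad\text{s.t.}\qquad S\in\mathcal F,\quad w(S)\triangleright L.
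\]
Here $\mathsf{opt}\in\{\min,\max\}$ and $\triangleright\in\{\le,\ge\}$, and $\mathcal F$ is the family of common independent sets ($\IS$) or of common bases. The variant $(\min,\IS,\le)$ is trivial. The other seven fall into two groups:
\begin{itemize}
\item $(\max,\IS,\le)$ is {\sc budgeted matroid intersection}. Discarding elements preserves feasibility.
\item In the remaining six, discarding elements may destroy feasibility. We call them \emph{cover-type}. They include MIC, which is $(\min,\IS,\ge)$.
\end{itemize}
For $0<\eps<1$, an approximation scheme must return a feasible $S$ with $|v(S)-\OPT|\le\eps\,\OPT$ whenever a feasible set exists. It is an EPTAS if it runs in time $f(\eps)\poly(|\mathcal A|)$ for a computable $f$.

We use standard matroid terminology~\cite{Oxl11}. A \emph{cyclic flat} is a flat that is a (possibly empty) union of circuits. The \emph{height} $h(\M)$ is the largest $t$ for which $\M$ has cyclic flats $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_t$.

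Uniform matroids have height at most $1$. A matroid is \emph{paving} if all its circuits have size at least $r(E)$, and \emph{sparse paving} if its dual is paving too. Every nonempty cyclic flat of a paving matroid is a hyperplane or $E$, so its height is at most $2$.

Two families of large height play a special role. Let $E_j=\{a_1,b_1,\dots,a_j,b_j\}$, and define two matroids on $E_t$:
\begin{itemize}
\item In the partition matroid $\Par_t$, a set $S$ is independent if $|S\cap\{a_j,b_j\}|\le1$ for all $j$.
\item In $\Cat_t$, a set $S$ is independent if $|S\cap E_j|\le j$ for all $j$. This is a Catalan matroid~\cite{Ard03} with its loop and coloop removed.
\end{itemize}
Both have height $t$, as witnessed by $\emptyset\subsetneq E_1\subsetneq\dots\subsetneq E_t$. The hard instance of~\cite{DSS26} consists of a sparse paving matroid and $\Par_t$.

\subsection{Our Contribution}

\begin{theorem}\label{thm:main}
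Let $\C$ be a minor-closed class of matroids, and consider instances in which $\M_1$ is paving and $\M_2\in\C$.
\begin{enumerate}
\item[(a)] If for some $t$ the class $\C$ contains neither $\Par_t$ nor $\Cat_t$, then all seven variants have a deterministic EPTAS.
\item[(b)] Otherwise, for each cover-type variant and each fixed $\eps$, a scheme that succeeds with probability at least $1/2$ needs $\Omega(n^{\lceil1/\eps\rceil-1})$ queries for even $n$. This holds even if $\M_1$ is sparse paving. Deterministic time $n^{O(1/\eps)}\poly(|\mathcal A|)$ suffices.
\end{enumerate}
\end{theorem}

Thus, in this setting, the gap between budget and cover has exactly two minimal causes, and the Catalan matroids are the second one. The optimal exponent of $n$ is either bounded or $\Theta(1/\eps)$, with nothing in between. The theorem follows from three more general results.
\begin{itemize}
\item If both matroids have height at most $h$, all variants can be approximated in time $f(h,\eps)\poly(|\mathcal A|)$. If only one does, time $n^{O((h+1)/\eps)}\poly(|\mathcal A|)$ suffices (Theorem~\ref{thm:eptas}).
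\item \emph{Every} matroid of large height forms hard instances with sparse paving matroids (Theorem~\ref{thm:lower}). So the EPTAS of~\cite{DSS26}, which allows an arbitrary matroid, cannot accommodate a second matroid from any minor-closed class of unbounded height.
\item Every matroid of sufficiently large height has $\Par_t$ or $\Cat_t$ as a minor (Theorem~\ref{thm:minors}).
\end{itemize}
Table~\ref{tab} places these bounds next to the known ones. The lower bound is a short extension of the construction in~\cite{DSS26}. Most of our work goes into showing that it accounts for all the hard classes.

\subsection{Techniques}

\paragraph{An EPTAS for bounded height.}
The scheme of~\cite{DSS26}, like that of Hassin and Levin~\cite{HL04}, enforces value buckets with a partition matroid. Here that would be a third matroid. We instead show that the edges of the common base polytope are short when the height is small. Hence some near-optimal solution lies within a bounded number of exchanges of a base that we can compute.

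The difficulty is to find these exchanges without trying all tuples of elements. A hidden flat may prevent us from replacing any one element of the solution, so we replace all of them together. Over many rounds, we collect the best element of each type, where types are determined by the cyclic flats seen so far. Ramsey's theorem gives a set of rounds on which ranks depend only on the order in which elements were collected, and bounded height makes even the order irrelevant. If no replacement works, the matroid intersection theorem then produces a flat that the solution itself violates.

\paragraph{Hardness and the two obstructions.}
A chain of $t$ cyclic flats yields a face of the base polytope that is a $t$-dimensional cube. The linear constraint can force all feasible sets into this face, where a sparse paving matroid hides the optimum. To identify the minimal hard classes, we make the chain homogeneous and count how many early elements can be exchanged for late ones. If few can, we cut the chain into parallel pairs. If many can, we find a Catalan minor.

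\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & Budgeted variant & \multicolumn{2}{c}{Cover-type variants}\\
Matroids & Positive & Positive & Negative\\
\midrule
One arbitrary matroid & EPTAS~\cite{DKS23} & EPTAS~\cite{DSS26} & No FPTAS~\cite{DKS24}\\
Two of height $\le h$, for fixed $h\ge2$ & EPTAS~\cite{DKS23b} & \textbf{EPTAS} & No FPTAS~\cite{DKS24}\\
Paving and $\C$ of unbounded height & EPTAS~\cite{DKS23b} & $\boldsymbol{n^{O(1/\eps)}}$ & $\boldsymbol{n^{\Omega(1/\eps)}}$\\
\bottomrule
\end{tabular}
\caption{Bounds in the oracle model, where $\C$ is minor-closed. New bounds are in bold.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Approximation schemes.}
Ravi and Goemans~\cite{RG96} combined Lagrangian relaxation with guessing the large elements for constrained spanning trees. Our scheme for one matroid of bounded height follows their approach. Berger et al.~\cite{BBGS11} gave a PTAS for budgeted matroid intersection, which was improved to an EPTAS using representative sets~\cite{DKS23b}. Both may discard elements, so they do not apply to cover-type variants. Our pool of candidates is in the spirit of the representative sets in~\cite{DKS23b,HW23}. Those represent independent sets of bounded size, whereas we must preserve bases of unbounded size.

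\paragraph{Lower bounds.}
Hiding one base in a paving matroid is a classical device~\cite{JK82}. It has been used to exclude an FPTAS for a single matroid~\cite{DKS24} and polynomial algorithms for exact matroid intersection~\cite{HIMOS24}. For $\M_2=\Par_t$, our lower bound is essentially the construction of~\cite{DSS26} in the oracle model.

\paragraph{Matroid structure.}
Bonin and de Mier~\cite{BdM08} study the lattice of cyclic flats, and adjacency of common bases is studied in~\cite{FT88,Iwa02}. The closest result to Theorem~\ref{thm:minors} that we know is due to Geelen and Nelson~\cite{GN17}: a matroid of large rank with two disjoint bases has $\Par_t$ or the uniform matroid $U_{t,2t}$ as a minor. Uniform matroids are easy for our problems, so we need a different statement. The idea that order becomes irrelevant along a homogeneous sequence when long chains are absent comes from stability theory~\cite{She90}.

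\section{An EPTAS for Matroids of Bounded Height}\label{sec:eptas}

We use Edmonds' theorems on matroid intersection~\cite[Chapter 41]{Sch03}. The largest common independent set has size $\min_{U\subseteq E}\bigl(r_1(U)+r_2(E\setminus U)\bigr)$. The convex hull of the common bases is
\[
P=\{x\ge0:\ x(S)\le r_j(S)\text{ for all }S\subseteq E,\ \ x(E)=r_j(E),\ \ j=1,2\}.
\]
We identify sets with their incidence vectors. In polynomial time, one can find an optimal vertex of a linear program over $P$ with explicit additional constraints, and write a point of $P$ as a convex combination of vertices~\cite{GLS88}.

For a set $S$ in a matroid, let $\Phi(S)$ be the closure of the union of the circuits contained in $S$. This is a cyclic flat, it is monotone in $S$, and it can be computed in polynomial time. The elements of $S\setminus\Phi(S)$ are exactly the coloops of the restriction to $S$, so
\begin{equation}\label{eq:phi}
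r(S)=r(\Phi(S))+|S\setminus\Phi(S)|.
\end{equation}

\subsection{Height and Adjacency}

\begin{lemma}\label{lem:minor}
Taking a minor does not increase the height.
\end{lemma}
\begin{proof}
Let $F\subsetneq F'$ be cyclic flats of $\M/K\setminus D$, and let $e\in F'\setminus F$. In $\M$, the element $e$ lies on a circuit inside $F'\cup K$, and $e\notin\cl(F\cup K)$. Hence $\Phi(F\cup K)\subsetneq\Phi(F'\cup K)$, and chains lift to $\M$.
\end{proof}

\begin{lemma}\label{lem:edge}
If $B,B'$ are adjacent vertices of $P$, then $|B\setminus B'|\le\min\{h(\M_1),h(\M_2)\}$.
\end{lemma}
\begin{proof}
Let $d=|B\setminus B'|$. By Lemma~\ref{lem:minor}, we may contract $B\cap B'$ and delete all elements outside $B\cup B'$. There remain $2d$ elements, and the midpoint $x$ of the edge has all coordinates equal to $1/2$.

The sets with $x(S)=r_j(S)$ are closed under union and intersection. Thus the incidence vectors of a maximal chain of them span the vectors of all of them. Let this chain have $\ell_j$ nonempty members. Each member has even size, so $\ell_j\le d$. The constraints tight at $x$ have rank $2d-1$, and both chains contain the ground set. Therefore $2d-1\le\ell_1+\ell_2-1$, and $\ell_1=\ell_2=d$.

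So each chain has a member $S_i$ of size $2i$ and rank $i$, for $i=0,\dots,d$. The disjoint sets $B\cap S_i$ and $B'\cap S_i$ both span $S_i$, so the restriction to $S_i$ has no coloops. Hence the nested cyclic flats $\Phi(S_i)$ have ranks $0,\dots,d$.
\end{proof}

\begin{lemma}\label{lem:path}
Let the vertex $A$ maximize a linear function $c$ over $P$. Let $\ell$ be an affine function that is integral on the vertices of $P$, with minimum $\ell^*$ over $P$. Then a path of at most $\ell(A)-\ell^*$ edges leads from $A$ to a vertex that maximizes $c$ over the face $\{x\in P:\ell(x)=\ell^*\}$.
\end{lemma}
\begin{proof}
We maintain a vertex $S$ maximizing $c-\mu\ell$, starting with $S=A$ and $\mu=0$. If $\ell(S)>\ell^*$, raise $\mu$ to the largest value at which $S$ is optimal. The optimal face now contains a vertex with smaller $\ell$. So $S$ has a neighbor in that face with smaller $\ell$, and we move to it. Each move lowers $\ell$ by at least one.
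\end{proof}

\subsection{A Base Close to a Near-Optimal Solution}

In this subsection, at least one of the matroids has height at most $h$, where $h\ge1$.

\begin{lemma}\label{lem:center}
Given $V>0$, one can compute in time $2^{O(h/\eps)}\poly(|\mathcal A|)$ a list of common bases and a positive integer $q=2^{O(h/\eps)}$ with the following property. For every common base $B$ with $v(B)\le V$, there are a base $A$ in the list and a common base $B'$ such that
\[
|A\sd B'|\le q,\qquad w(B')\ge w(B),\qquad |v(B')-v(B)|\le\eps V/4.
\]
The function $w$ may have arbitrary signs.
\end{lemma}
\begin{proof}
Delete the elements with $v_e>V$. If none of the original common bases remains, return the empty list. Let $J=\lceil48h/\eps\rceil$ and $q=4h2^J$.

For $j\in[J]$, let $\tau_j=2^{-j}V$, and let $k_j$ be the number of elements of $B$ with value above $\tau_j$. Since $\sum_{j:\tau_j<v_e}\tau_j\le2v_e$, we have $\sum_j(k_j+1)\tau_j\le3V$. So some pair $(\tau,k)=(\tau_j,k_j)$ satisfies
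\begin{equation}\label{eq:gap}
(k+1)\tau\le3V/J,\qquad k\le2^J.
\end{equation}
Let $H=\{e:v_e>\tau\}$. Let $u$ agree with $v$ outside $H$ and vanish on $H$. Let $\sigma\in[0,V]$ be a multiple of $\tau$ with $|\sigma-u(B)|\le\tau$. We try all $2^{O(J)}$ choices of $(\tau,k,\sigma)$ and analyze the correct one. By Lemma~\ref{lem:edge}, $u$ changes by at most $h\tau$ along an edge of $P$.

Let $Q$ be the face of $P$ minimizing $x(H)$, and let $\Gamma=(2k+2)h\tau$. Consider the program
\begin{equation}\label{eq:lp}
\max\{w(x):\ x\in Q,\ \ \sigma-\Gamma\le u(x)\le\sigma+\Gamma\}.
\end{equation}
By Lemma~\ref{lem:path} with $c=0$ and $\ell(x)=x(H)$, some vertex of $Q$ is within $k$ edges of $B$. Hence \eqref{eq:lp} is feasible. An optimal vertex $x$ of \eqref{eq:lp} lies in a face of $Q$ of dimension at most one. We add to the list a vertex $A$ of the smallest face of $Q$ containing $x$. Then $|u(A)-u(x)|\le h\tau$ and $|A\cap H|\le k$.

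By duality, $x$ maximizes $w-\lambda u$ over $Q$ for some real $\lambda$, where $u(x)=\sigma+\Gamma$ if $\lambda>0$, and $u(x)=\sigma-\Gamma$ if $\lambda<0$. So for large $\mu$, the vertex $A$ maximizes $c=w-\lambda u-\mu\mathbf 1_H$ over $P$.

Apply Lemma~\ref{lem:path} to the affine function $\ell(S)=|(S\sd B)\cap H|$, which has $\ell(A)\le2k$ and $\ell^*=0$. We obtain a common base $B'$ within $2k$ edges of $A$, with $B'\cap H=B\cap H$ and $c(B')\ge c(B)$. Thus $|A\sd B'|\le4kh\le q$, and
\[
|u(B')-u(x)|\le(2k+1)h\tau\le\Gamma-\tau,\qquad w(B')-w(B)\ge\lambda\bigl(u(B')-u(B)\bigr).
\]
If $\lambda>0$, then $u(B')\ge\sigma+\tau\ge u(B)$. If $\lambda<0$, then $u(B')\le\sigma-\tau\le u(B)$. So $w(B')\ge w(B)$ for every sign of $\lambda$. Finally, \eqref{eq:gap} gives
\[
|v(B')-v(B)|=|u(B')-u(B)|\le2\Gamma\le12hV/J\le\eps V/4.\qedhere
\]
\end{proof}

\subsection{Simultaneous Replacement}

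The next lemma is the core of the algorithm. It uses the height bound for both matroids.

\begin{lemma}\label{lem:replace}
For all $q,h\ge1$ there is a computable $m=m(q,h)$ with the following property. Let $\M_1,\M_2$ have height at most $h$. Let $Z\subseteq E$, and let $y_1,\dots,y_q$ be distinct elements such that $Y=Z\sd\{y_1,\dots,y_q\}$ is a common base. For every $i\in[q]$ and every \emph{round} $s\in[m]$, let $e_{i,s}\in E$, with elements of different rounds distinct. Suppose that
\begin{enumerate}
\item[(i)] $e_{i,s}\in Z$ if and only if $y_i\in Z$;
\item[(ii)] in each of the two matroids, and for every set $X$ of elements from rounds before $s$, we have $e_{i,s}\in\Phi(Z\sd X)$ if and only if $y_i\in\Phi(Z\sd X)$.
\end{enumerate}
Then $Z\sd\{e_{1,s_1},\dots,e_{q,s_q}\}$ is a common base for some distinct rounds $s_1,\dots,s_q$.
\end{lemma}

\begin{proof}
Let $\beta=q+h$ and $p=q\beta$. A \emph{selection} is a set $X=\{e_{i_1,s_1},\dots,e_{i_d,s_d}\}$ with $d\le p$ and $s_1<\dots<s_d$, taken together with its indexing. Its \emph{word} is $(i_1,\dots,i_d)$.

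For each $d\le p$, color a $d$-set of rounds by the numbers $r_j(Z\sd X)-r_j(Z)\in[-p,p]$, listed for $j=1,2$ and all words of length $d$. The number of colors depends only on $q$ and $h$. By Ramsey's theorem, if $m$ is large enough, there are $p+2h+4$ rounds on which $r_j(Z\sd X)$ depends only on $j$ and the word of $X$. We use only these rounds from now on.

\begin{claim}\label{cl:order}
In each matroid, $r(Z\sd X)$ depends only on how often each letter occurs in the word of $X$.
\end{claim}
\begin{proof}
It suffices to transpose two adjacent distinct letters $i,i'$. Place the preceding letters in the first rounds and the following letters in the last rounds. Let $X$ be the resulting selection and $W=Z\sd X$. Number $2h+4$ of the unused middle rounds consecutively, and write $a_s$ and $b_s$ for the elements of $i$ and $i'$ in the $s$-th one. If exactly one of these two sequences lies in $W$, name it $a$.

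The ranks $r(W\sd\{a_s\})$ and $r(W\sd\{b_s\})$ do not depend on $s$. The rank $r(W\sd\{a_s,b_t\})$ takes one value for $s<t$ and one value for $s>t$. Suppose these differ. Reversing the numbering if needed, assume that the larger value occurs for $s<t$.

\emph{Neither sequence lies in $W$.} The two values can differ only if all these elements are outside $\cl(W)$. Then $a_s$ and $b_t$ are parallel in $\M/W$ for $s>t$, and not for $s<t$. But $a_2\parallel b_1\parallel a_4\parallel b_3$ implies $a_2\parallel b_3$, a contradiction.

\emph{Both sequences lie in $W$.} Apply the previous case to $E\setminus W$ in the dual matroid, whose rank function satisfies $r^*(E\setminus S)=|E\setminus S|+r(S)-r(E)$.

\emph{Only the sequence $a$ lies in $W$.} The two values can differ only if each $a_s$ is a coloop of $W$ and each $b_t$ lies in $\cl(W)$. Then $a_s$ lies on a circuit of $W+b_t$ for $s<t$, while $b_t\in\cl(W-a_s)$ for $s>t$. Let $W_j=W\cup\{b_2,b_4,\dots,b_{2j}\}$. For $j=1,\dots,h+1$, the element $a_{2j-1}$ is a coloop of $W_{j-1}$ and lies in $\Phi(W_j)$. Hence $\Phi(W_0)\subsetneq\dots\subsetneq\Phi(W_{h+1})$, which contradicts the height bound.
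\end{proof}

Call a selection \emph{full} if it uses each letter exactly once. By (i), $|Z\sd X|=|Y|$ for every full $X$. Suppose the lemma fails. By Claim~\ref{cl:order}, in one of the two matroids the set $Z\sd X$ is dependent for \emph{every} full $X$. We work in this matroid and find a flat whose rank constraint $Y$ violates.

Let $\Out=\{i:y_i\in Z\}$ and $\In=[q]\setminus\Out$. For each $i$, choose a block $R_i$ of $\beta$ elements $e_{i,s}$. Use distinct rounds for all $p$ elements, let the blocks of $\Out$ precede those of $\In$, and leave the last round unused.

Define a partition matroid on $G=Z\cup\bigcup_iR_i$. The block $R_i$ has capacity $1$ if $i\in\In$, and capacity $\beta-1$ if $i\in\Out$. Every other element is a singleton part of capacity $1$. Each base of this matroid is $Z\sd X$ for a full $X$. So, writing $r'$ for its rank function, the matroid intersection theorem gives $U\subseteq G$ with
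\[
r(U)+r'(G\setminus U)<|Y|.
\]
If the number of elements of a part outside $U$ is at most its capacity, add the whole part to $U$. Otherwise, remove the whole part from $U$. Neither operation increases the left-hand side. We may therefore assume that
\[
U=Z_0\cup\bigcup_{i\in I}R_i,\qquad\text{where}\quad Z_0=Z\setminus\bigcup_{i\in O}R_i,
\]
for some $I\subseteq\In$ and $O\subseteq\Out$. Since $|Y|=|Z|+|\In|-|\Out|$, the inequality becomes
\begin{equation}\label{eq:rado}
r(U)<|Z_0|+|I|+|O|-|\Out|.
\end{equation}
Also, $Z\cap Y$ is independent, so
\begin{equation}\label{eq:null}
r(S)\ge|S|-|\Out|\qquad\text{for all }S\subseteq Z.
\end{equation}
Let $F=\Phi(U)$.

\emph{We show that $y_i\in F$ for $i\in I$.} Build $U$ from $Z_0$ by adding elements in the order of their rounds. By \eqref{eq:rado} and \eqref{eq:null}, the rank increases at most $q-1$ times. The flat $\Phi$ of the current set increases at most $h$ times. Since $|R_i|=q+h$, some $e\in R_i$ causes neither increase. Then $e\in\Phi(U')$, where $U'$ is the set just before $e$ is added. All elements of $U'\sd Z$ come from rounds before that of $e$. By (ii), $y_i\in\Phi(U')\subseteq F$.

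\emph{We show that $y_i\notin F$ for $i\in O$.} By \eqref{eq:null} and \eqref{eq:rado}, we have $r(Z_0\cup R_i)\ge|Z_0|+\beta-|\Out|>r(U)$. So some $e\in R_i$ satisfies $r(U+e)=r(U)+1$. Let $e'$ be the element of letter $i$ in the last round, and note that $e'\in U$. By Claim~\ref{cl:order}, $r(U+e-e')=r(U)$. Thus $e'$ is a coloop of $U+e$, and hence of $U$. So $e'\notin F$, and (ii) gives $y_i\notin F$.

Combining these two facts with \eqref{eq:rado} and \eqref{eq:phi}, we get
\begin{align*}
|Y\cap F|&\ge|Z\cap F|+|I|-|\Out\setminus O|\\
&\ge|Z_0|-|U\setminus F|+|I|+|O|-|\Out|\;>\;r(U)-|U\setminus F|\;=\;r(F).
\end{align*}
This contradicts the independence of $Y$.
\end{proof}

\subsection{The Candidate Pool}

\begin{lemma}\label{lem:pool}
Let both matroids have height at most $h$. Given a common base $A$, an integer $q$, and a partition of $E$ into $T$ buckets, one can compute $R\subseteq E$ with $|R|\le g(q,h,T)$ in time $g(q,h,T)\poly(|\mathcal A|)$, for a computable $g$, such that the following holds. For every common base $Y$ with $|A\sd Y|\le q$, there is a common base $Y'$ such that
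\begin{enumerate}
\item $A\sd Y'\subseteq R$ and $w(Y')\ge w(Y)$;
\item in every bucket, $Y'\setminus A$ has as many elements as $Y\setminus A$, and $A\setminus Y'$ has as many as $A\setminus Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{gain} of an element $e$ is $w_e$ if $e\notin A$, and $-w_e$ if $e\in A$. Let $m=\max_{q'\le q}m(q',h)$. Start with $R=\emptyset$ and perform $(q+1)m$ rounds. In each round, classify the elements of $E\setminus R$ by their bucket, by membership in $A$, and by membership in each flat $\Phi(A\sd X)$ of each matroid, for $X\subseteq R$. Then add to $R$ one element of largest gain from each nonempty class. A round adds at most $2T\cdot2^{2^{|R|+1}}$ elements, which gives the bounds on size and time.

Fix $Y$. Among the $q+1$ consecutive windows of $m$ rounds, there is one in which no element of $A\sd Y$ enters $R$. Let $X_0$ consist of the elements of $A\sd Y$ that entered $R$ before this window, and let $y_1,\dots,y_{q'}$ be the others. If $q'=0$, take $Y'=Y$.

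Otherwise, let $Z=A\sd X_0$, and let $e_{i,s}$ be the element chosen from the class of $y_i$ in round $s$ of the window. These elements satisfy the hypotheses of Lemma~\ref{lem:replace}, because $Z\sd X=A\sd(X_0\cup X)$ for each set $X$ chosen earlier in the window. Let $Y'$ be the common base that the lemma provides. Each $y_i$ is replaced by an element in the same bucket, on the same side of $A$, and with at least the same gain. Both conclusions follow.
\end{proof}

\subsection{Deriving the Approximation Schemes}

We reduce all variants to common bases with the constraint $w(S)\ge L$, where $w$ and $L$ may be negative. A constraint $w(S)\le L$ is handled by negating $w$ and $L$. For independent sets, add the same $n$ new elements to each matroid as coloops, with value and weight zero, and truncate to rank $n$. The new common bases are the old common independent sets, padded with new elements. Every proper cyclic flat of the truncation is a cyclic flat of the original matroid, so the height grows by at most one.

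\begin{algorithm}[ht]
\caption{EPTAS for common bases of two matroids of height at most $h$}\label{alg}
\begin{algorithmic}[1]
\For{each power of two $V$ with $1\le V\le2v(E)+1$}
\State Compute the list and the integer $q$ of Lemma~\ref{lem:center}.
\State Bucket the elements with $v_e\le V$ by $\lfloor4qv_e/(\eps V)\rfloor$, and put all others in one more bucket.
\For{each base $A$ in the list}
\State Compute the pool $R$ of Lemma~\ref{lem:pool}.
\State Record every common base $A\sd X$, with $X\subseteq R$, whose weight is at least $L$.
\EndFor
\EndFor
\State \Return a recorded base of best value, or ``infeasible'' if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eptas}
Each of the seven variants has deterministic approximation schemes with the following running times:
\begin{enumerate}
\item $f(h,\eps)\poly(|\mathcal A|)$, for a computable $f$, if both matroids have height at most $h$;
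\item $n^{O((h+1)/\eps)}\poly(|\mathcal A|)$, if at least one of them has height at most $h$.
\end{enumerate}
The degree of the polynomial is an absolute constant.
\end{theorem}
\begin{proof}
Apply the reduction above and increase $h$ by one. Let $B$ be optimal, and let $V$ be the least power of two with $V\ge\max\{1,\OPT\}$. It suffices to find a feasible base whose value is within $\eps V/2$ of $\OPT$. Indeed, $\eps V/2\le\eps\,\OPT$ if $\OPT\ge1$. If $\OPT=0$, the error is an integer smaller than one.

For the first bound, we use Algorithm~\ref{alg}. Lemma~\ref{lem:center} gives $A$ and $B'$, and by its proof both consist of elements of value at most $V$. Apply Lemma~\ref{lem:pool} with $Y=B'$ to obtain $Y'$. Then $w(Y')\ge w(B')\ge w(B)\ge L$, so $Y'$ is recorded. At most $q$ elements were replaced, each within a bucket of width $\eps V/(4q)$. Hence $|v(Y')-v(B')|\le\eps V/4$, and $|v(Y')-v(B)|\le\eps V/2$. There are polynomially many choices of $V$, and both $q$ and the number of buckets depend only on $h$ and $\eps$.

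For the second bound, guess $V$, and let $\tau=\eps V/(2h)$ and $H=\{e:v_e>\tau\}$. Guess $B\cap H$, which has at most $2h/\eps$ elements. Over the face of $P$ that agrees with $B$ on $H$, optimize $v(x)$ subject to $w(x)\ge L$. An optimal vertex $x$ of this program lies on a vertex or an edge of that face, and $v(x)$ is at least as good as $\OPT$. An endpoint of largest weight is feasible. By Lemma~\ref{lem:edge}, its value is within $h\tau=\eps V/2$ of $v(x)$.
\end{proof}

\section{Hardness Proof for Unbounded Height}\label{sec:hard}

A \emph{transversal} of $E_t=\{a_1,b_1,\dots,a_t,b_t\}$ contains exactly one element of each pair $\{a_i,b_i\}$. A \emph{staircase of length $t$} is a matroid on $E_t$ in which every transversal is a base and $r(E_j)=j$ for all $j$. Both $\Par_t$ and $\Cat_t$ are staircases.

\begin{lemma}\label{lem:stair}
If $h(\M)\ge t$, then $\M$ has an independent set $K$ and a set $E_t$ disjoint from it, such that $K\cup T$ is a base for every transversal $T$, and $r(K\cup E_j)=|K|+j$ for $0\le j\le t$. In particular, $\M$ has a staircase minor of length $t$.
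\end{lemma}
\begin{proof}
Take cyclic flats $F_0\subsetneq\dots\subsetneq F_t$. The nonempty matroid $(\M|F_i)/F_{i-1}$ has no loops, since $F_{i-1}$ is a flat, and no coloops, since $F_i$ is cyclic. So it has two bases of the form $K_i+a_i$ and $K_i+b_i$. Let $K$ be the union of the sets $K_i$, a base of $\M|F_0$, and a base of $\M/F_t$. A union of bases of the successive minors of a chain is a base of $\M$, which proves the first assertion. The second follows since $b_j\in F_j\subseteq\cl(K\cup\{a_1,\dots,a_j\})$.
\end{proof}

\subsection{The Query Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\M_2$ be any matroid with $h(\M_2)\ge t$, let $1\le k\le t$, and let $\eps<1/k$. Fix a cover-type variant. Suppose a randomized scheme succeeds with probability at least $1/2$ on all instances formed by $\M_2$ and a sparse paving matroid $\M_1$. Then it makes at least $\frac12\binom tk-1$ queries to $\M_1$ in the worst case. This holds even if $\M_2$ is known, $v$ takes values in $\{0,1\}$, and $w$ is polynomially bounded.
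\end{theorem}
\begin{proof}
Take $K$ and $E_t$ from Lemma~\ref{lem:stair}. Define the linear function $p(S)=\sum_{j=0}^t|S\cap(K\cup E_j)|$, and let $p^*=\sum_{j=0}^t(|K|+j)$. Every independent set $S$ of $\M_2$ has $p(S)\le p^*$, with equality exactly when $S=K\cup T$ for a transversal $T$.

Let $v$ be the indicator of $\{b_1,\dots,b_t\}$. Let $\xi=1$ for minimization and $\xi=-1$ for maximization, and set
\[
w=(t+1)p+\xi v,\qquad L=(t+1)p^*+\xi k.
\]
Both are nonnegative. Since $|v(S)-k|\le t$, an independent set $S$ of $\M_2$ satisfies $w(S)\ge L$ exactly when $S=K\cup T$ for a transversal $T$ and $\xi v(S)\ge\xi k$. For the base variants with $\le$, replace $w_e$ by $W-w_e$ and $L$ by $(|K|+t)W-L$, where $W=\max_ew_e$. This gives the same feasible bases.

Call $K\cup T$ a \emph{candidate} if $T$ is a transversal with $v(T)=k$. There are $\binom tk$ candidates, and no two differ by a single exchange. We use the standard fact that removing such a family from the bases of a uniform matroid of positive rank and corank leaves a sparse paving matroid. For each candidate $S$, let $\M_S$ be the matroid of rank $|K|+t$ whose only dependent sets of that size are the candidates other than $S$.

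If $\M_1=\M_S$, then $S$ is feasible and has value $k$. Every other feasible set has value at least $k+1$ when minimizing, and at most $k-1$ when maximizing. As $\eps k<1$, the scheme must return $S$.

Suppose the scheme makes at most $z$ queries. Fix its random bits, and run it for up to $z$ queries, answering as if all candidates were dependent. These answers are correct for $\M_S$ unless $S$ is queried, and the rest of the input does not depend on $S$. So the scheme can succeed on $\M_S$ only if this run queries or outputs $S$. For a uniformly random candidate, the success probability is thus at most $(z+1)/\binom tk$.
\end{proof}

\subsection{The Two Obstructions}

\begin{theorem}\label{thm:minors}
For every $t$ there is $N$ such that every matroid of height at least $N$ has a minor isomorphic to $\Par_t$ or $\Cat_t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stair}, we may start from a staircase $\M$ of length $N$. We \emph{drop} an index $i$ by contracting $a_i$ and deleting $b_i$. This leaves a staircase.

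Let $A$ be the base of all the elements $a_i$. For disjoint index sets $X,Y$ of equal size, write
\[
A[X,Y]=(A\setminus\{a_i:i\in X\})\cup\{b_i:i\in Y\}.
\]
Call $(X,Y)$ an \emph{exchange} of size $|X|$ if $A[X,Y]$ is a base. Dropping other indices does not affect this property. By Ramsey's theorem, for large $N$ we can drop all but $2t^2$ indices so that, for sizes up to $t$, being an exchange depends only on the relative order of the members of $X$ and $Y$.

Call $(X,Y)$ \emph{separated} if all of $X$ precedes all of $Y$. Let $\kappa\in\{0,\dots,t\}$ be largest such that the separated pairs of size $\kappa$ are exchanges. By the base exchange axiom, all smaller separated pairs are exchanges too.

\emph{Case 1: $\kappa<t$.} Keep $t$ \emph{main} indices, with a \emph{gap} of $2\kappa$ indices between each two consecutive ones, and drop the rest. In a gap $g$, let $X_g$ and $Y_g$ be the first and last $\kappa$ indices. Then $B_g=A[X_g,Y_g]$ is a base. We \emph{close} the gap by contracting its elements that lie in $B_g$ and deleting its other elements.

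Close only the gap $g$, and consider the fundamental circuits with respect to the remaining elements of $A$. If $j$ precedes the gap, the circuit of $b_j$ lies in $E_j$. If $j$ follows the gap, its circuit contains no $a_i$ that precedes the gap, since otherwise $(X_g+i,Y_g+j)$ would be a separated exchange of size $\kappa+1$. So this minor is the direct sum of its parts before and after the gap.

Now close all gaps. The result is a minor of each of these direct sums, so it is the direct sum of its restrictions to the $t$ main pairs. It remains to check that every transversal of the main pairs is a base. For an interval of indices $(j,j']$, a subset of $E_{j'}\setminus E_j$ is a base of $(\M|E_{j'})/E_j$ exactly when it forms a base of $\M$ together with the elements $a_i$ outside the interval. Thus the part of $B_g$ in the gap $g$ is a base of that gap's minor, and either element of a main pair is a base of that pair's minor. Any union of such bases, one per interval, is a base of $\M$. Hence the result is $\Par_t$.

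\emph{Case 2: $\kappa=t$.} Let $X=\{x_1<\dots<x_d\}$ and $Y=\{y_1<\dots<y_d\}$ be disjoint, with $1\le d\le t$ and $x_i<y_i$ for all $i$. We show that $(X,Y)$ is an exchange.

Choose disjoint blocks $X_1,\dots,X_d,Y_1,\dots,Y_d$ of $d$ consecutive indices each, in the same relative order as the $x_i$ and $y_i$. Each pair $(X_i,Y_i)$ is separated, so each $A[X_i,Y_i]$ is a base. The average of these $d$ bases has total $d-1$ on the $a$-elements of each $X_i$, and total $1$ on the $b$-elements of each $Y_i$. It agrees with $A$ elsewhere. These conditions define the base polytope of a partition matroid. By integrality of the common base polytope, some base of $\M$ satisfies them too. That base is an exchange using one index from each block. It has the same relative order as $(X,Y)$, so $(X,Y)$ is an exchange.

Now keep the elements $a_1,b_2,a_3,b_4,\dots,a_{2t-1},b_{2t}$, contract the other $a$-elements, and delete the other $b$-elements. In this minor, the first $2j$ elements have rank $j$, so a base contains at most $j$ of them. Conversely, take a $t$-set that obeys these bounds for all $j$. Let $X$ index the $a$-elements it omits, and let $Y$ index the $b$-elements it contains. The bounds give $x_i<y_i$ for all $i$, so the set is a base. Hence the minor is $\Cat_t$.
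\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\C$ contains neither $\Par_t$ nor $\Cat_t$ for some $t$, its members have bounded height by Theorem~\ref{thm:minors}. Paving matroids have height at most $2$, so the first part of Theorem~\ref{thm:eptas} gives (a).

Otherwise, for every $t$, the class $\C$ contains a matroid of height $t$ on $n=2t$ elements. Theorem~\ref{thm:lower} with $k=\lceil1/\eps\rceil-1$ gives the lower bound $\frac12\binom{n/2}{k}-1$. The upper bound in (b) is the second part of Theorem~\ref{thm:eptas} with $h=2$.
\end{proof}

The same proof classifies the minor-closed classes $\C$ that contain all sparse paving matroids, when \emph{both} matroids are taken from $\C$. A cover-type variant then has an EPTAS if and only if $\C$ excludes $\Par_t$ and $\Cat_t$ for some $t$.

\section{Discussion}

When one matroid is paving, we have identified the minor-closed classes for which the separation of~\cite{DSS26} between budget and cover occurs. Hiding a base does not suffice, since two paving matroids admit an EPTAS. The second matroid must also supply a long chain of cyclic flats.

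Our function $f$ comes from Ramsey's theorem and is non-elementary. Theorem~\ref{thm:lower} shows that the running time must grow at least like $h^{\Omega(1/\eps)}$ for fixed $\eps$, and it would be interesting to narrow this gap.

When the first matroid is arbitrary, bounded height of $\C$ is still necessary for an EPTAS. It is no longer sufficient, as exchanging the two matroids in Theorem~\ref{thm:lower} shows. We do not classify this setting, nor do we settle the question in~\cite{DSS26} of a PTAS for MIC on two arbitrary matroids.

\end{document}
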